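# Perturbed minimization outside σ-porous sets: a general principle and applications

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a Banach space of bounded continuous functions on a complete metric space, with a norm dominating the uniform norm. We show that if every proper lower semicontinuous function that is bounded below acquires a strong minimum after *some* perturbation from the unit ball, then each such function does so after *all* perturbations outside a σ-porous set. In spaces with the Radon-Nikodym property, the method shows that the exceptional sets in Stegall's variational principle, in Collier's differentiability theorem and in Bourgain's theorem on norm attaining operators are σ-porous.

For the functionals that fail to strongly expose a closed bounded convex set we obtain finer results. In dual spaces with the Radon-Nikodym property any porosity constant below 1/3 can be prescribed, and the bound 1/3 is optimal. In some separable space with this property no positive constant can be prescribed. These sets of functionals are always cone small if, and only if, the dual space is Asplund.

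## 1 Introduction

Let $X$ be a Banach space with the Radon-Nikodym property, and let $f$ be a proper lower semicontinuous function, bounded below, on a closed bounded convex set $C\subset X$. Stegall [22], extending the work of Bourgain [4] on the case $f=0$, proved that the problem

$$\text{minimize } f(x)-\langle p,x\rangle \text{ over } x\in C \tag{1}$$

is well posed for all $p\in X^*$ outside a set of first category. The density of these slopes is what allows Benoist and Daniilidis [3] to restrict Rockafellar's integration formula to strongly exposed points. It also allows them to recover the closed convex envelope of an epi-pointed function from its Fenchel subdifferential. In this paper we ask how small the set of missing slopes really is.

This set need not be Gaussian null, even in Hilbert space [17]. The natural strengthening of first category is σ-porosity, and it is known in two kinds of situations.

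In the first, the space of perturbations is an Asplund space, and the theorems of Preiss and Zajíček [20], [23] on convex functions apply. This settles (1) when $X$ is reflexive, but not when $X$ is $\ell^1$ or the trace class.

In the second, the perturbations include uniform peak functions. This is the setting of Deville and Revalski [7] for the smooth variational principle, and of Bachir [2] for norm attaining operators on spaces with property (α). Related results can be found in [16], [11]. The Radon-Nikodym property provides neither of these structures.

We show that no such structure is needed: a variational principle that holds for all lower semicontinuous functions bounded below automatically holds outside a σ-porous set (Theorems 7 and 8). Under the Radon-Nikodym property this yields σ-porous exceptional sets in the theorems of Stegall (Theorem 9), Collier (Corollary 10) and Bourgain (Theorem 12). It also yields a solvability theorem for monotone inclusions (Theorem 13). The corresponding statement for one fixed function is false (Remark 11).

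Section 4 examines how far the conclusion can be improved. The critical porosity constant for the class of dual spaces with the Radon-Nikodym property is 1/3, and there is no positive constant for the class of all spaces with this property (Theorems 14 and 16). Moreover, the stronger conclusion of [23], cone smallness, holds for all closed bounded convex subsets of $X$ only when $X^*$ is Asplund (Theorem 21).

## 2 Preliminaries

All Banach spaces are real and nonzero. We write $B_X$ for the closed unit ball of $X$ and $B(x,r)$ for an open ball, and we regard $X$ as a subspace of $X^{**}$. We shall use Helly's theorem in the following form: given $\xi\in X^{**}$ and finitely many elements of $X^*$, there exists $x\in X$ with $\|x\|\le\|\xi\|+1$ that agrees with $\xi$ on these elements.

### 2.1 Strong minima and Radon-Nikodym property

Let $(M,d)$ be a pseudometric space and let $f:M\to\mathbb R\cup\{+\infty\}$ be proper and bounded below. We set

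$$\omega(f)=\inf_{\delta>0}\operatorname{diam}\{x\in M: f(x)\le\inf f+\delta\}.$$

On a metric space, $f$ has a *strong minimum* if it has a minimizer to which all minimizing sequences converge. When $M$ is complete and $f$ is lower semicontinuous, this is equivalent to $\omega(f)=0$.

A closed bounded convex set has the *Radon-Nikodym property* if each of its nonempty subsets has slices of arbitrarily small diameter. A Banach space has this property if its unit ball does. We recall Stegall's theorem ([22], see also [19, Theorem 5.15]; infinite values are handled by truncation).

**Proposition 1** *Let $C\subset X$ be a closed bounded convex set with the Radon-Nikodym property, and let $f:C\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Then $f-p$ has a strong minimum for a dense set of $p\in X^*$.*

We denote by $f^*$ the conjugate of a function $f$ on $X$, by $\partial f$ its Fenchel subdifferential and by $\overline{\rm co}f$ its closed convex envelope. As in [3], a proper lower semicontinuous function $f$ is called *epi-pointed* when $\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$.

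For a proper lower semicontinuous convex function $g$, let $\operatorname{Exp}g$ be the set of $p\in X^*$ such that $g-p$ has a strong minimum. If $g$ is the indicator function of $C$, this is the set $\operatorname{Exp}C$ of functionals that strongly expose $C$. The following duality is classical (see [1] and [19, Chapter 2]).

**Proposition 2** *For $p\in\operatorname{int}(\operatorname{dom}g^*)$ the following are equivalent:*

(i) *$p\in\operatorname{Exp}g$;*

(ii) *$g^*$ is Fréchet differentiable at $p$;*

(iii) *$\operatorname{diam}\partial g^*(B(p,r))\to0$ as $r\to0$.*

*In this case $\nabla g^*(p)$ belongs to $X$ and is the minimizer of $g-p$.*

We also use three characterizations of Asplund spaces $Y$ (see [19, Chapters 2 and 5]): $Y^*$ has the Radon-Nikodym property; nonempty bounded subsets of $Y^*$ have $w^*$-open slices of arbitrarily small diameter; separable subspaces of $Y$ have separable duals.

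### 2.2 Porous sets

**Definition 3** Let $(\Lambda,\rho)$ be a metric space and $0<c<1$. A set $A\subset\Lambda$ is *$c$-porous at* $\lambda$ if there exists $r_0>0$ such that for every $r\in(0,r_0]$ some $\mu\in\Lambda$ satisfies

$$\rho(\lambda,\mu)\le(1-c)r\quad\text{and}\quad B(\mu,cr)\cap A=\emptyset. \tag{2}$$

It is *$c$-porous* if this holds at all $\lambda\in A$ with the same $r_0$. *Porous* means $c$-porous for some $c$. A countable union of porous (respectively, $c$-porous) sets is called *σ-porous* (respectively, *σ-$c$-porous*).

Note that (2) implies $B(\mu,cr)\subset B(\lambda,r)$. Holes are required at all small scales, so this is the strong notion of σ-porosity used in [7], also called σ-lower porosity [24]. Such sets are of first category. Porosity at a point is a local property and depends only on the closure of the set.

The next two lemmas are variants of standard arguments (see [24]). We include proofs because the constants matter.

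**Lemma 4** *Let $N\subset\Lambda$. If every nonempty set $E\subset N$ is porous (respectively, $c$-porous) at some point of $E$, then $N$ is σ-porous (respectively, σ-$c$-porous).*

**Proof** Let $\emptyset\ne E\subset N$ and let $E'$ be the set of points of $E$ at which $E$ is not porous. If $E'$ were dense in $E$, it would be a nonempty subset of $N$ that is porous at none of its points. Hence some open set $V$ meets $E$ and misses $E'$.

By transfinite induction we obtain open sets $V_\alpha$ such that the sets

$$N_\alpha=(N\cap V_\alpha)\setminus\bigcup_{\beta<\alpha}V_\beta$$

cover $N$ and are porous at each of their points. For $m\ge2$, let $N_{\alpha,m}$ consist of those $\lambda\in N_\alpha$ such that $B(\lambda,1/m)\subset V_\alpha$ and $N_\alpha$ is $(1/m)$-porous at $\lambda$ with $r_0=1/m$.

For $\alpha\neq\beta$ the sets $N_{\alpha,m}$ and $N_{\beta,m}$ are at distance at least $1/m$. Therefore $\bigcup_\alpha N_{\alpha,m}$ is $(1/m)$-porous, and these countably many sets cover $N$. For the second assertion, keep the constant $c$ throughout. □

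**Lemma 5** *Let $G$ be a nonempty subset of a Banach space and $\kappa>0$. Suppose that for each $p\in G$ we have*

$$\operatorname{dist}(q,G)\le\kappa\|q-p\|\quad\text{for all } q \text{ in a neighborhood of } p. \tag{3}$$

*If $\overline G$ is σ-$c$-porous, then $c\le\kappa/(1+\kappa)$.*

**Proof** By Baire's theorem there are a $c$-porous set $A$ and an open set $V$ with $\emptyset\ne G\cap V\subset\overline A$. Fix $p\in G\cap V$ and $r\le r_0$ such that $B(p,2r)\subset V$ and (3) holds on this ball. For $\lambda\in A\cap B(p,r)$ take $\mu$ as in (2). The ball $B(\mu,cr)$ lies in $V$ and misses $\overline A$, so it misses $G$. Thus

$$cr\le\kappa\big((1-c)r+\|\lambda-p\|\big).$$

Letting $\lambda\to p$ we get $c\le\kappa(1-c)$. □

## 3 From one perturbation to almost all

**Definition 6** A family $H$ of bounded real functions on a pseudometric space $M$ is *localizing* if

$$\inf_{h\in H}\omega(f+h)=0$$

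for every proper function $f:M\to\mathbb R\cup\{+\infty\}$ that is bounded below.

If the elements of $H$ are continuous, it suffices to test lower semicontinuous functions. Indeed, replacing $f$ by its lower semicontinuous envelope preserves $\inf(f+h)$ and enlarges the sublevel sets. In particular, by Proposition 1, $B_{X^*}$ is localizing on every closed bounded convex set with the Radon-Nikodym property.

In our main result, $S(\lambda,\delta)$ stands for the set of $\delta$-approximate solutions of a problem with data $\lambda$. We agree that $\operatorname{diam}\emptyset=0$.

**Theorem 7** *Let $H$ be a localizing family on $(M,d)$, let $(\Lambda,\rho)$ be a metric space and let $K>0$. Let $S(\lambda,\delta)\subset M$ be sets, defined for $\lambda\in\Lambda$ and $\delta>0$ and nondecreasing in $\delta$, with the following property.*

(P) *For all $\lambda\in\Lambda$, $0<\delta\le t\le1$, $x\in S(\lambda,\delta)$ and $h\in H$, there exists $\mu\in\Lambda$ with $\rho(\lambda,\mu)\le t$ such that*

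$$\rho(\mu,\nu)\le\delta\ \text{ and }\ x'\in S(\nu,\delta)\quad\Longrightarrow\quad h(x')\le h(x)+K\delta/t.$$

*Then $\lim_{\delta\to0}\operatorname{diam}S(\lambda,\delta)=0$ for all $\lambda$ outside a σ-porous subset of $\Lambda$.*

The proof collects approximate solutions of many ill-posed problems, at many scales, into a single function that no element of $H$ can localize. The sets $A_n$ below play the role of the approximate bushes of Kunen and Rosenthal [14].

**Proof** It suffices to show that for each $\varepsilon>0$ the set

$$N=\{\lambda\in\Lambda:\operatorname{diam}S(\lambda,\delta)>\varepsilon\text{ for all }\delta>0\}$$

is σ-porous. Suppose it is not. By Lemma 4, some nonempty set $E\subset N$ is porous at none of its points.

For $n\ge1$, call $(\lambda,t)\in E\times(0,1]$ an *$n$-pair* if

$$\operatorname{dist}(\mu,E)<2^{-n}t\quad\text{whenever }\rho(\lambda,\mu)\le t. \tag{4}$$

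Negating (2) with $c=2^{-n-1}$ and $r=2t$, we see that every $\lambda\in E$ belongs to $n$-pairs with $t$ arbitrarily small. Hence the sets

$$A_n=\bigcup\{S(\lambda,2^{-n}t):(\lambda,t)\text{ is an $n$-pair}\}$$

are nonempty.

We claim that for all $x\in A_n$ and $h\in H$ there exists $x'\in A_{n+1}$ with

$$d(x,x')>\varepsilon/2\quad\text{and}\quad h(x')\le h(x)+2^{-n}K. \tag{5}$$

Indeed, let $x\in S(\lambda,\delta)$, where $(\lambda,t)$ is an $n$-pair and $\delta=2^{-n}t$. Take $\mu$ given by (P). By (4) there is $\nu\in E$ with $\rho(\mu,\nu)<\delta$. Choose an $(n+1)$-pair $(\nu,t')$ with $t'\le t$. Since $\nu\in N$, the set $S(\nu,2^{-n-1}t')$ has diameter greater than $\varepsilon$, so it contains a point $x'$ with $d(x,x')>\varepsilon/2$. This point lies in $A_{n+1}\cap S(\nu,\delta)$, and (P) gives (5).

Now define, with $\inf\emptyset=+\infty$,

$$f(x)=\inf\{2^{1-n}K: n\ge 1,\ x\in A_n\}.$$

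This function is proper and nonnegative. Let $h\in H$ and $\eta>0$. There exist $n$ and $x\in A_n$ such that

$$f(x)+h(x)\le 2^{1-n}K+h(x)\le\inf(f+h)+\eta.$$

The point $x'$ given by (5) satisfies

$$f(x')+h(x')\le2^{-n}K+h(x)+2^{-n}K\le\inf(f+h)+\eta.$$

Since $\eta$ is arbitrary, $\omega(f+h)\ge\varepsilon/2$. This holds for every $h\in H$, which contradicts Definition 6. □

In the next statement $M$ is a complete metric space, and $P$ is a closed convex cone in a Banach space that is mapped linearly and continuously into the space of bounded continuous functions on $M$. We use the same letter for $p\in P$ and for the associated function. Thus $\sup_M|p|\le L\|p\|$ for some constant $L$.

**Theorem 8** *The following assertions are equivalent.*

(i) *For every proper lower semicontinuous function $f$ on $M$ that is bounded below, there exists $p\in P$ with $\|p\|\le1$ such that $f+p$ has a strong minimum.*

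(ii) *For every such $f$, the set of $p\in P$ for which $f+p$ has no strong minimum is σ-porous in $P$.*

**Proof** Baire's theorem gives (ii) ⇒ (i). Assume (i), so that $H=\{h\in P:\|h\|\le1\}$ is localizing. Fix $f$ and set

$$S(p,\delta)=\{x\in M: f(x)+p(x)\le\inf(f+p)+\delta\}.$$

We check (P) with $\mu=p+th$. Let $x\in S(p,\delta)$, $\|q-\mu\|\le\delta$ and $x'\in S(q,\delta)$. Then

$$f(x)+p(x)\le f(x')+p(x')+\delta,\qquad f(x')+q(x')\le f(x)+q(x)+\delta.$$

Adding, we obtain $(q-p)(x')-(q-p)(x)\le2\delta$, whence $t(h(x')-h(x))\le(2+2L)\delta$. By Theorem 7, $\omega(f+p)=0$ outside a σ-porous set. □

Applied to the smooth variational principle of Deville, Godefroy and Zizler [6], Theorem 8 gives back the porosity result of [7] for that principle. We now turn to cases in which no bump functions are available.

### 3.1 Application: Stegall's principle and epi-pointed functions

**Theorem 9** *Let $C$ be a closed bounded convex set with the Radon-Nikodym property in a Banach space $X$, and let $f:C\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Then $f-p$ has a strong minimum for all $p$ outside a σ-porous subset of $X^*$. In particular, $X^*\setminus\operatorname{Exp}C$ is σ-porous.*

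**Proof** Combine Proposition 1 and Theorem 8, with $M=C$ and $P=X^*$. □

The next result strengthens Collier's theorem [5] and the density statement [3, Proposition 15].

**Corollary 10** *Suppose that $X$ has the Radon-Nikodym property. Let $f$ be epi-pointed, $g=\overline{\rm co}f$ and $U=\operatorname{int}(\operatorname{dom}f^*)$. Then $U\setminus\operatorname{Exp}g$ is σ-porous. Consequently, for all $p\in U$ outside a σ-porous set, $f^*$ is Fréchet differentiable at $p$ and*

$$(\partial f)^{-1}(p)=(\partial g)^{-1}(p)=\{\nabla f^*(p)\}. \tag{6}$$

**Proof** Recall that $g^*=f^*$, and note that $g$ is bounded below on bounded sets. For each integer $m$ such that $mB_X$ meets $\operatorname{dom}g$, Theorem 9 applied to the restriction of $g$ to $mB_X$ gives a σ-porous set $N_m$.

Let $p\in U\setminus\bigcup_mN_m$. As $g^*$ is bounded above near $p$, we have $g-p\ge a\|\cdot\|-b$ for some $a,b>0$. Hence the sublevel sets of $g-p$ are bounded. Taking $m$ large, we deduce that $g-p$ has a strong minimum on $X$. By Proposition 2 it is attained at $x=\nabla f^*(p)$.

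The function $f-p$ majorizes $g-p$ and has the same infimum, so its minimizing sequences also converge to $x$. By lower semicontinuity $x$ is its unique minimizer, which proves (6). □

Without the Radon-Nikodym property, $X$ contains a closed bounded convex set with no strongly exposed point. Thus the conclusion of Corollary 10 characterizes this property.

**Remark 11** For one fixed function, density implies nothing beyond first category. Given any closed nowhere dense set $A\subset\ell^1$, we construct an epi-pointed convex function $g$ on $c_0$ such that $\operatorname{Exp}g$ contains a dense open subset of $\ell^1$ and misses $A$.

Put $\varphi(p)=\|p\|_1+\|p\|_2^2$, and let $(z_j)$ be a dense sequence of finitely supported points of $\ell^1\setminus A$. The $w^*$-continuous affine functions $a_j(p)=\varphi(z_j)+\langle p-z_j,\operatorname{sign}z_j+2z_j\rangle$ satisfy

$$\varphi(p)-a_j(p)\ge\|p-z_j\|_2^2+\sum_{n\notin\operatorname{supp}z_j}|p_n|.$$

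So the open neighborhood $O_j=\{\varphi<a_j+\varepsilon_j\}$ of $z_j$ has small diameter when $\varepsilon_j$ is small. Inductively, discard $j$ if $z_j$ lies in the closure of the sets already chosen. Otherwise take $\varepsilon_j\in(0,1)$ such that $O_j$ misses these sets and $A$.

The function $\psi=\max\{\varphi,\sup_j(a_j+\varepsilon_j)\}$ is finite, convex and $w^*$-lower semicontinuous, so $\psi=g^*$ for some $g$. It is affine on each $O_j$, and $\bigcup_jO_j$ is dense. For $p\in A$ we have $\psi(p)=\varphi(p)$. Hence, with $(e_n)$ the unit vectors and $t>0$,

$$\psi(p+te_n)+\psi(p-te_n)-2\psi(p)\ge2t-2|p_n|.$$

Thus $\psi$ is not Fréchet differentiable at $p$, and Proposition 2 gives the assertion.

### 3.2 Application: norm attaining operators

Bourgain [4] proved that the norm attaining operators on a space with the Radon-Nikodym property contain a dense $G_\delta$ set. The perturbation is not additive here, and we use the freedom in (P) to let $\mu$ depend on $x$.

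**Theorem 12** *Suppose that $X$ has the Radon-Nikodym property. Let $C\subset X$ be nonempty, closed and bounded, let $Y$ be any Banach space, and let $\Lambda$ be a closed subspace of $\mathcal L(X,Y)$ containing the operators of rank one. Then for every $T$ outside a σ-porous subset of $\Lambda$, the function $\|T\cdot\|$ attains its supremum over $C$ at a point $x$, and every maximizing sequence satisfies $\min_\pm\|x_n\pm x\|\to0$.*

*In particular, the operators that do not attain their norm form a σ-porous subset of $\mathcal L(X,Y)$.*

**Proof** Equip $C$ with the pseudometric $d(x,x')=\min_\pm\|x\pm x'\|$, and let $C\subset mB_X$.

The family $H=\{-|p|:p\in B_{X^*}\}$ is localizing on $(C,d)$. Indeed, given $f$ on $C$, extend it by $+\infty$ to $mB_X$ and set $\tilde f(x)=\min\{f(x),f(-x)\}$. The functions $f-|p|$ and $\tilde f-p$ have the same infimum. If $x$ is a $\delta$-minimizer of the first, then $x$ or $-x$ is a $\delta$-minimizer of the second. So $\omega(f-|p|)$, computed for $d$, is at most $\omega(\tilde f-p)$, computed for the norm. It remains to recall that $B_{X^*}$ is localizing on $mB_X$.

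Let $S(T,\delta)=\{x\in C:\|Tx\|\ge\sup_C\|T\cdot\|-\delta\}$. Given $x\in S(T,\delta)$, $p\in B_{X^*}$ and $t>0$, choose a unit vector $y\in Y$ such that $T_1=T+t\langle p,\cdot\rangle y$ satisfies

$$\|T_1x\|=\|Tx\|+t|\langle p,x\rangle|.$$

If $\|T_2-T_1\|\le\delta$ and $x'\in S(T_2,\delta)$, then

$$\|Tx'\|+t|\langle p,x'\rangle|\ge\|T_1x'\|\ge\|T_1x\|-(2m+1)\delta.$$

Since $\|Tx'\|\le\|Tx\|+\delta$, property (P) holds with $\mu=T_1$ and $K=2m+2$.

By Theorem 7, the $d$-diameter of $S(T,\delta)$ tends to zero for $T$ outside a σ-porous set. A $d$-Cauchy sequence in $C$ has a subsequence that converges in norm after changes of sign. It therefore has a further subsequence that converges in norm to a point of $C$. The conclusion follows. □

### 3.3 Application: monotone inclusions

In a nonreflexive space, a coercive maximal monotone operator need not be surjective. For operators of dense type one obtains a dense range [12]. The Radon-Nikodym property allows us to say much more.

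**Theorem 13** *Suppose that $X$ has the Radon-Nikodym property. Let $T:X\rightrightarrows X^*$ be a monotone operator with norm closed graph. Let $V\subset X^*$ be an open set such that $\operatorname{Im}T$ is dense in $V$ and $T^{-1}$ is locally bounded on $V$. Then for all $p\in V$ outside a σ-porous set, the inclusion $p\in T(x)$ has a unique solution $x$, and $x_n\to x$ whenever $p_n\in T(x_n)$ and $p_n\to p$.*

**Proof** Fix an integer $m\ge1$. Take $M=mB_X$, $H=B_{X^*}$, $\Lambda=X^*$ and

$$S(p,\delta)=T^{-1}(B(p,\delta))\cap mB_X.$$

Let $x\in S(p,\delta)$, $h\in H$, $\mu=p-th$, $\|q-\mu\|\le\delta$ and $x'\in S(q,\delta)$. There are $a\in T(x)$ and $a'\in T(x')$ with $\|a'-a+th\|\le3\delta$. By monotonicity,

$$0\le\langle a'-a,x'-x\rangle\le-t\langle h,x'-x\rangle+6m\delta.$$

This is (P) with $K=6m$, so Theorem 7 gives a σ-porous set $N_m$.

For $p\in V\setminus\bigcup_mN_m$, the sets $T^{-1}(B(p,\delta))$ are nonempty, and they are bounded for small $\delta$. Hence their diameters tend to zero, and their closures shrink to a point $x$. Since the graph is closed, $p\in T(x)$. □

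## 4 Refinements of the exceptional set

### 4.1 The porosity constant

The constants obtained in Section 3 may tend to zero along the countable decomposition. In dual spaces this can be avoided. The proof combines a selection argument with the use of monotonicity introduced in [20].

**Theorem 14** *Let $X$ be a closed subspace of a dual space $Y^*$ with the Radon-Nikodym property, and let $g$ be an epi-pointed convex function on $X$. Then $\operatorname{int}(\operatorname{dom}g^*)\setminus\operatorname{Exp}g$ is σ-$c$-porous for every $c<1/3$.*

**Proof** Put $\psi=g^*$ and $U=\operatorname{int}(\operatorname{dom}\psi)$. For $\varepsilon>0$, let $N$ be the set of $p\in U$ such that $\operatorname{diam}\partial\psi(B(p,r))\ge\varepsilon$ for all $r>0$. By Proposition 2 and Lemma 4, it suffices to show that every nonempty $E\subset N$ is $c$-porous at one of its points. Passing to a relatively open subset, we may assume that $\partial\psi(E)$ is bounded. Fix $0<\eta<\varepsilon(1/3-c)/2$.

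Let $R:X^{**}\to Y^*$ be the adjoint of the map $y\mapsto y|_X$. The mapping $R\circ\partial\psi$ is $w^*$-upper semicontinuous on $E$, with nonempty $w^*$-compact values. It contains a minimal mapping $\Psi$ with these properties.

Since $Y$ is Asplund, some $w^*$-open set meets $\Psi(E)$ in a nonempty set of diameter less than $\eta$. By minimality (see [10, Section 3.1]), this open set contains $\Psi(E_0)$ for some nonempty relatively open $E_0\subset E$. Thus there exist $x_0\in Y^*$ and $\xi_q\in\partial\psi(q)$, for $q\in E_0$, such that

$$\|R\xi_q-x_0\|<\eta. \tag{7}$$

Fix $p\in E_0$. By Corollary 10, $\operatorname{Exp}g$ is dense in $U$. Set

$$L=\limsup_{z\to p,\ z\in\operatorname{Exp}g}\|\nabla\psi(z)-x_0\|.$$

Choose a ball $B=B(p,r_0)\subset U$ such that $E\cap B\subset E_0$ and $\|\nabla\psi(z)-x_0\|\le L+\eta$ for all $z\in B\cap\operatorname{Exp}g$.

Every $\xi\in\partial\psi(q)$ with $q\in B$ lies in the $w^*$-closed convex hull of these derivatives in $X^{**}$. To see this, let $k\in X^*$ and let $z\in\operatorname{Exp}g$ tend to $q+tk\in B$, where $t>0$. Monotonicity gives $\langle k,\xi\rangle\le\sup_z\langle k,\nabla\psi(z)\rangle$. Consequently

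$$\varepsilon\le\operatorname{diam}\partial\psi(B)\le2(L+\eta). \tag{8}$$

Let $r\le r_0$. Choose $z\in\operatorname{Exp}g$ and $y\in B_Y$ with

$$\|z-p\|\le(1/3-c)r\quad\text{and}\quad\langle\nabla\psi(z)-x_0,y\rangle>L-\eta.$$

The point $\mu=z+\frac{2r}3\,y|_X$ satisfies $\|\mu-p\|\le(1-c)r$. Suppose that $q\in E\cap B(\mu,cr)$. Then $q\in E_0\cap B$, and (7) and (8) give

$$0\le\langle q-z,\xi_q-\nabla\psi(z)\rangle\le-\frac{2r}{3}(L-2\eta)+2(L+\eta)cr.$$

Hence $c\ge\frac13-\frac{\eta}{L+\eta}\ge\frac13-\frac{2\eta}\varepsilon$, contrary to the choice of $\eta$. So $E$ is $c$-porous at $p$. □

To show that this result is optimal we use a space of Lindenstrauss [15]: there is a separable Banach space $Z$ such that $Z^{**}/Z$ is isomorphic to $c_0$. The space $W=Z^{**}$ is a separable dual, so it has the Radon-Nikodym property.

Let $Q:W\to c_0$ be a bounded linear surjection with kernel $Z$, and let $e_0,e_1,\dots\in W^*$ be its coordinates. Let $(u_j)_{j\ge1}$ be dense in $Z^*$. Since $W^*=Z^*\oplus Z^\perp$ and $Z^\perp=Q^*(\ell^1)$, the functionals $u_j$ and $e_i$ span a dense subspace of $W^*$.

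A *node* is a finite sequence $w=(w_1,\dots,w_n)$ of signs $\pm1$, of length $|w|=n\ge0$. We write $v\preceq w$ if $w$ extends $v$.

**Lemma 15** *There exist a bounded family $(x_w)$ in $W$ and a bounded family $(u_{i,n})_{0\le i\le n,\ n\ge1}$ in $Z^*$ such that*

(a) $Qx_w=(1,w_1,\dots,w_{|w|},0,0,\dots)$;

(b) $\langle u_{i,n},x_w\rangle=\langle e_i,x_w\rangle$ *if* $|w|<n$;

(c) $\langle u_{i,n},x_w\rangle=\langle u_n,x_w\rangle=0$ *if* $|w|\ge n$.

**Proof** By the open mapping theorem, some bounded family $(\tilde x_w)$ satisfies (a). Put $x_\emptyset=\tilde x_\emptyset$, and suppose that $x_w$ is defined for $|w|<n$. Helly's theorem in $Z^*$ gives $u_{i,n}$ satisfying (b), of norm at most $\|Q\|+1$.

For $|w|=n$, Helly's theorem in $Z$ gives $z_w\in Z$, of norm at most $\|\tilde x_w\|+1$, that agrees with $\tilde x_w$ on all $u_{i,m}$ and $u_m$ with $m\le n$. Set $x_w=\tilde x_w-z_w$. □

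**Theorem 16**

(A1) *There exist a separable dual space $X$ and a nonempty closed bounded convex set $C\subset X$ such that $X^*\setminus\operatorname{Exp}C$ is not σ-$c$-porous for any $c>1/3$.*

(A2) *There exist a separable space $X$ with the Radon-Nikodym property and a nonempty closed bounded convex set $C\subset X$ such that $X^*\setminus\operatorname{Exp}C$ is not σ-$c$-porous for any $c>0$.*

**Proof** Let $C_0$ be the closed convex hull of the points $x_w$, and let $K=\sup_w\|x_w\|$. Say that $p\in W^*$ *stabilizes at level $\ell$* if, for $|w|\ge\ell$, the value $\langle p,x_w\rangle$ depends only on $w_1,\dots,w_\ell$. The functionals that stabilize at some level form a subspace $D$. It contains all $u_j$ and $e_i$, so it is dense. Each $p\in D$ takes finitely many values on the points $x_w$.

Let $G$ be the set of $p\in D$ such that every extension of a node maximizing $\langle p,x_w\rangle$ is again maximizing. Note that $0\in G$. Every $p\in G$ attains its supremum over $C_0$ at two points whose images under $Q$ are at distance 2. If $p_j\in G$ and $p_j\to p$, these pairs form two maximizing sequences for $p$. Therefore

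$$\overline G\cap\operatorname{Exp}C_0=\emptyset. \tag{9}$$

For $\ell\ge|w|$, let $x_w^\ell$ be the average of $x_v$ over the extensions $v$ of $w$ of length $\ell$. Consider an equivalent norm $|\cdot|$ on $W$, and numbers $\Gamma>0$ and $\theta\ge0$, with the following two properties.

- $|x_w-x_w^\ell|\le\Gamma$ whenever $\ell\ge|w|$.
- For each $m\ge1$ there is $k_m\in W^*$, of dual norm $|k_m|\le1$, such that $\langle k_m,x_w\rangle$ equals $-\theta$ for $|w|<m$ and $w_m$ for $|w|\ge m$.

We claim that $G$ then satisfies (3) for the dual norm, with $\kappa=\Gamma/(1+\theta)$.

Let $p\in G$. By density it suffices to consider $q\in D$. If $q$ is close enough to $p$, a node $w$ that is maximizing for $q$ is also maximizing for $p$. Let $q$ stabilize at level $\ell\ge|w|$, and put $a=\max_{|v|=\ell}\langle q,x_v\rangle$. As $p$ is constant on the extensions of $w$,

$$\langle q,x_w\rangle-a\le\langle q,x_w-x^\ell_w\rangle=\langle q-p,x_w-x_w^\ell\rangle\le\Gamma|q-p|.$$

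Let $s>\kappa|q-p|$. On nodes of length at most $\ell$, the functional $q+sk_{\ell+1}$ is at most $a+\Gamma|q-p|-\theta s<a+s$. It stabilizes at level $\ell+1$, where its maximum is $a+s$. So it belongs to $G$, and the claim follows.

(A1) For $1\le m\le n$ put $k_{m,n}=u_{m,n}-u_{0,m}\in Z^*$. Let $X$ be $W$ with the norm

$$|x|=\max\Big\{\frac{\|x\|}{2K},\ \sup_{m\le n}|\langle k_{m,n},x\rangle|\Big\}.$$

This norm is equivalent and $w^*$-lower semicontinuous, hence it is a dual norm.

The value $\langle k_{m,n},x_w\rangle$ is $-1$ for $|w|<m$, is $w_m$ for $m\le|w|<n$, and is $0$ for $|w|\ge n$. Hence $\langle k_{m,n},x_w-x_w^\ell\rangle$ equals $0$ if $\ell<m$, equals $-1$ if $|w|<m\le\ell$, and belongs to $\{0,w_m\}$ if $m\le|w|$. So we may take $\Gamma=1$.

Taking for $k_m$ a $w^*$-cluster point of $(k_{m,n})_n$ in $W^*$, we get $\theta=1$. Thus $\kappa=1/2$. The assertion follows from (9) and Lemma 5, with $C=C_0$.

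(A2) Let $W_n$ be $W$ with the norm $\max\{\|x\|/n,\|Qx\|_\infty\}$. Since $Q(x_w-x_w^\ell)=0$, the claim applies with $k_m=e_m$, $\theta=0$ and $\kappa=\Gamma=2K/n$.

Let $X$ be the $\ell^2$-sum of the spaces $W_n$. It is separable and has the Radon-Nikodym property, which is stable under $\ell^2$-sums (see [8]). Let

$$C=\{(x_n):x_n\in2^{-n}C_0\text{ for all }n\}.$$

If $p=(p_n)$ strongly exposes $C$, then each $p_n$ strongly exposes $C_0$. So for every $n$, by (9), the closure of $\{p\in X^*:p_n\in G\}$ misses $\operatorname{Exp}C$. This set satisfies (3) with $\kappa=2K/n$. If $X^*\setminus\operatorname{Exp}C$ were σ-$c$-porous, Lemma 5 would give $c\le2K/n$ for all $n$, which is impossible. □

**Remark 17** We do not know whether Theorem 14 holds for $c=1/3$. Isomorphisms change porosity constants by a bounded factor, so the space in (A2) does not embed into a dual space with the Radon-Nikodym property. Separable Radon-Nikodym spaces that embed into no separable dual are well known [18]. The device of summing renormings built from a quotient map comes from Johnson and Lindenstrauss [13].

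### 4.2 Cone small sets

The following notion is due to Zajíček [23].

**Definition 18** Let $0<\alpha<1$. A set $A\subset X^*$ is *$\alpha$-cone porous* if for each $p\in A$ there exists $r>0$ with the following property: for every $\varepsilon>0$ there are $z\in B(p,\varepsilon)$ and a unit vector $\xi\in X^{**}$ such that $A$ misses the set

$$\{q\in B(p,r):\langle q-z,\xi\rangle>\alpha\|q-z\|\}. \tag{10}$$

A set is *cone small* if, for every $\alpha$, it is a countable union of $\alpha$-cone porous sets.

We shall need a construction of Stegall [21, Theorem 1] (see also [8, Chapter VII] and [9]).

**Proposition 19** *Let $Y$ be a separable Banach space with nonseparable dual. There exist a $w^*$-homeomorphic copy $\Delta\subset B_{Y^*}$ of the Cantor set and vectors $y_I\in2B_Y$, indexed by the dyadic clopen subsets $I$ of $\Delta$, such that*

$$\sum_I\ \sup_{\zeta\in\Delta}|\langle\zeta,y_I\rangle-\mathbf 1_I(\zeta)|<\infty.$$

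**Lemma 20** *If $X^*$ is not Asplund, there exist $x_w\in2B_X$ and $k_v\in4B_{X^*}$, indexed by nodes with $|v|\ge1$, such that for all $v$ and $w$*

$$|\langle k_v,x_w\rangle-\mathbf 1_{v\preceq w}|\le1/|v|. \tag{11}$$

**Proof** Apply Proposition 19 to a separable subspace $Y\subset X^*$ with nonseparable dual. Put $I_\emptyset=\Delta$ and $x_\emptyset=0$. Suppose that the points $x_w$ and the dyadic sets $I_w$ are defined for $|w|<n$, the sets of each level being pairwise disjoint.

For $|w|=n-1$, assign the two halves of $I_w$ to the two immediate extensions $v$ of $w$. The half assigned to $v$ contains infinitely many disjoint dyadic sets $I$. Along them the errors in Proposition 19 tend to zero, and the values of $y_I$ at the finitely many points already chosen stay bounded. We can therefore select two of these sets, $I_v$ and $J_v$, such that $k_v=y_{I_v}-y_{J_v}$ satisfies

$$|\langle k_v,x_w\rangle|\le1/n\quad(|w|<n),\qquad |k_v-\mathbf 1_{I_v}+\mathbf 1_{J_v}|\le1/n\ \text{ on }\Delta.$$

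For $|w|=n$ pick $\zeta_w\in I_w$. By the theorems of Hahn-Banach and Helly, there is $x_w\in2B_X$ that agrees with $\zeta_w$ on all $k_v$ with $|v|\le n$. This completes the induction.

Inequality (11) holds for $|w|<|v|$ by construction. For $|w|\ge|v|$ it holds because $\zeta_w\notin J_v$, while $\zeta_w\in I_v$ exactly when $v\preceq w$. □

**Theorem 21** *For a Banach space $X$, the following assertions are equivalent.*

(i) *$X^*$ is an Asplund space.*

(ii) *$X^*\setminus\operatorname{Exp}C$ is cone small for every nonempty closed bounded convex set $C\subset X$.*

**Proof** A continuous convex function on an Asplund space is Fréchet differentiable outside a cone small set [23]. Together with Proposition 2, this gives (i) ⇒ (ii).

Suppose that (i) fails, and let $C$ be the closed convex hull of the points $x_w$ of Lemma 20. For $p\in X^*$ set

$$\sigma_v(p)=\sup_{w\succeq v}\langle p,x_w\rangle,\qquad\varphi_v(p)=\inf_{u\succeq v}\sigma_u(p),\qquad\varphi(p)=\sup_v\varphi_v(p).$$

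Note that $\varphi_v(p)$ does not decrease when $v$ is extended, and that $\sigma=\sigma_\emptyset$ is the support function of $C$. The function $\gamma=\sigma-\varphi$ is nonnegative and 4-Lipschitz. Let $F=\{\gamma=0\}$, a closed set containing $0$.

We first check that $F\cap\operatorname{Exp}C=\emptyset$. For $p\in F$ and $\eta>0$, take $v$ with $|v|\ge3$ and $\varphi_v(p)>\sigma(p)-\eta$. Each of the two immediate extensions of $v$ has an extension $w$ with $\langle p,x_w\rangle>\sigma(p)-\eta$. By (11), the two resulting points are at distance at least $1/8$. So $p\notin\operatorname{Exp}C$.

Next we claim that for all $p\in X^*$, $\xi\in X^{**}$ and $\eta>0$ there exists $q\in F$ with

$$\|q-p\|\le8\gamma(p)+32\eta\quad\text{and}\quad|\langle q-p,\xi\rangle|\le\eta. \tag{12}$$

Choose $v$ with $\varphi_v(p)>\varphi(p)-\eta$. Extending $v$, we may also assume that $\sigma_v(p)<\varphi(p)+\eta$. Among infinitely many pairwise incomparable extensions of $v$, select $u$ and $u'$ such that

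$$\gamma(p)\,|\langle k_u-k_{u'},\xi\rangle|\le\eta\quad\text{and}\quad\gamma(p)\big(1/|u|+1/|u'|\big)\le\eta.$$

Put $p_1=p+\gamma(p)(k_u-k_{u'})$. By (11), $\langle p_1-p,x_w\rangle$ is within $\eta$ of $\gamma(p)$ when $w\succeq u$, and is at most $\eta$ otherwise. Hence

$$\sigma(p_1)\le\sigma(p)+2\eta,\qquad\varphi(p_1)\ge\varphi_u(p)+\gamma(p)-\eta\ge\sigma(p)-2\eta.$$

Thus $\gamma(p_1)\le4\eta$, $\|p_1-p\|\le8\gamma(p)$ and $|\langle p_1-p,\xi\rangle|\le\eta$. Performing this step successively with $\eta/2,\eta/4,\dots$ in place of $\eta$, we obtain a Cauchy sequence whose limit lies in $F$ and satisfies (12).

Finally, suppose that $F$ is a countable union of $\alpha$-cone porous sets, with $\alpha=1/200$. By Baire's theorem one of them, $A$, is dense in $F\cap B(p,r)$ for some $p\in A$ and $r>0$. We may take $r$ as in Definition 18. Let $\varepsilon<r/67$, and let $z$ and $\xi$ be given by that definition.

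Choose $k\in B_{X^*}$ with $\langle k,\xi\rangle>3/4$. We have $\gamma(z+\varepsilon k)\le8\varepsilon$. Applying (12) to the point $z+\varepsilon k$ with $\eta=\varepsilon/32$, we find $q\in F$ such that

$$\|q-z\|\le66\varepsilon\quad\text{and}\quad\langle q-z,\xi\rangle>\varepsilon/2.$$

So the open set (10) meets $F$, and therefore meets $A$. This contradiction shows that $F$ is not cone small, and (ii) fails. □

In particular, for $X=\ell^1$ the exceptional sets in Stegall's principle are always σ-porous, but not always cone small.
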